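# A CONVERSE INEQUALITY FOR THE OCCUPATION MEASURE OF A REVERSIBLE MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

Every finite irreducible reversible chain with spectral gap $\beta\le 1/4$ is shown to have a set, of stationary probability $a\le1/2$, whose upper large deviation rates are at most those of the two-state chain with gap $2\beta$. A finer explicit bound is given at occupation levels up to $4(1-\beta)a(1-a)$. Birth and death chains show that this bound and the constant 2 are optimal as $\beta\to0$.

*AMS subject classifications.* 60F10, 60J10.

*Key words and phrases.* Markov chain, occupation measure, spectral gap, convex order, logistic distribution.

## 1. Introduction.

Let $X_1,X_2,\dots$ be an irreducible Markov chain on a finite set $S$, with transition matrix $\pi$ reversible for the probability $\mu$. Write $\lambda$ for the second largest eigenvalue of $\pi$ and $\beta=1-\lambda$ for the spectral gap, and assume $\beta<1$. For $A\subset S$, put
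$$L_n(A)=\frac1n\sum_{k=1}^n 1_A(X_k),\qquad a=\mu(A).$$
Following Gillman (1993), Dinwoodie (1995) bounded $P_i\{L_n(A)-a\ge\varepsilon\}$, for small $\varepsilon$, by an explicit multiple of $\exp(-n\beta\varepsilon^2/2)$. We ask how far such an exponent can be improved for a given chain, including the most favorable chain with gap $\beta$.

Let $r_t(A)$ be the spectral radius of the matrix $(e^{t1_A(i)}\pi_{ij})$. The function $\log r_t(A)$ is convex in $t$, with value $0$ and slope $a$ at $t=0$. From every initial state, $L_n(A)$ satisfies the large deviation principle with rate
$$I(A,q)=\sup_{t\in\mathbb R}\{tq-\log r_t(A)\}$$
[Dembo and Zeitouni (1998), Theorem 3.1.2]. If this rate is finite on $[0,1]$, then $n^{-1}\log P_i\{L_n(A)\ge q\}\to-I(A,q)$ for $a<q<1$, and likewise for lower tails. An upper bound on $I$ therefore limits the exponent in every tail inequality, whatever its constant factor.

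For $0<\gamma\le1$, let $K_\gamma(a,q)$ be the rate for a state of probability $a$ in the two-state chain with gap $\gamma$. Dinwoodie's inequality was refined by Lezaud (1998) and then by León and Perron (2004), who proved that
$$I(A,q)\ge K_\beta(a,q)\qquad\text{for every }A.\tag{1.1}$$
See Fan, Jiang and Sun (2021) and Kachaiev (2026) for extensions and other proofs. The optimality of (1.1) rests on special chains, such as the two-state chain itself. It does not say whether a particular random walk or Metropolis algorithm can estimate all probabilities $\mu(A)$ much better than its gap predicts.

We prove a converse for every chain. If $\beta\le1/4$, there is one set $A$, with $0<a\le1/2$, such that
$$I(A,q)\le K_{2\beta}(a,q)\quad(q\ge a),\qquad I(A,q)\le K_{4(1-a)\beta}(a,q)\quad(q\le a).\tag{1.2}$$
This is Theorem 3.2. There is also a finer bound. For $0<a\le1/2$ and $x>0$, we use throughout the notation
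$$m=1-2a,\qquad y=\frac{1+mx}{m+x},\tag{1.3}$$
and we define
$$J_\beta(a,q)=\sup_{x>0}\big\{-q\log(1-\beta+\beta x^2)-(1-q)\log(1-\beta+\beta y^2)\big\}.\tag{1.4}$$
Theorem 3.1 shows that the same set satisfies $I(A,q)\le J_\beta(a,q)$ for $0\le q\le4\lambda a(1-a)$. For each $\eta>0$ and all small $\beta$, Theorem 4.1 gives a chain with gap $\beta$ in which *every* set with $0<a\le1/2$ satisfies $I(A,q)\ge J_{(1-\eta)\beta}(a,q)$ at every level. Thus, for small gaps and in the stated range, $J_\beta$ describes the best chains as $K_\beta$ describes the worst. The best chains approximate the diffusion with generator $d^2/dz^2-2\tanh z\,d/dz$, whose stationary law is logistic.

The closest earlier converse that we know is due to Guillin, Léonard, Wu and Yao (2009). They showed, for symmetric processes in continuous time, that a Hoeffding inequality for all bounded functions implies a Poincaré inequality. Wang and Wu (2020) developed their theory in discrete time. At the single level $q=1$, the classical nodal domain argument gives a set with $a\le1/2$ and $I(A,1)\le-\log\lambda$; compare Goel, Montenegro and Tetali (2006). The gap is also characterized up to constant factors by Hardy-type criteria [Muckenhoupt (1972)] and by stationary hitting times [Hermon (2023)]. These results do not identify the extremal rate function.

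## 2. Spectral radius.

The Dirichlet form of the chain is
$$\mathcal E(g,h)=\frac12\sum_{i,j}\mu_i\pi_{ij}(g_i-g_j)(h_i-h_j)=\int (g-\pi g)h\,d\mu,$$
and $\mathcal E(g)=\mathcal E(g,g)$.

**LEMMA 2.1.** *Let $\rho>0$ and $W=1-\rho e^{-t1_A}$. Then $r_t(A)\le\rho$ if and only if $\mathcal E(g)\ge\int Wg^2d\mu$ for all $g$. Also, $r_t(A)\ge\rho$ if and only if $\mathcal E(g)\le\int Wg^2d\mu$ for some $g\ne0$.*

PROOF. Let $D$ be multiplication by $e^{t1_A/2}$. The matrix $D^2\pi$ is similar to $D\pi D$, which has nonnegative entries and is self-adjoint in $L^2(\mu)$. Hence
$$r_t(A)=\max_{g\ne0}\frac{\int g\,\pi g\,d\mu}{\int e^{-t1_A}g^2\,d\mu}.$$
The numerator is $\int g^2d\mu-\mathcal E(g)$, and both assertions follow. $\square$

We now choose the set, which stays fixed until Section 4. Let $\phi\neq0$ satisfy $\pi\phi=\lambda\phi$, so that $\int\phi\,d\mu=0$. Among the nonempty proper subsets of $S$, let $A$ maximize
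$$\frac{|\int_A\phi\,d\mu|}{\sqrt{\mu(A)(1-\mu(A))}}.$$
A set and its complement give the same value, so we may take $a\le1/2$. After multiplying $\phi$ by a nonzero constant,
$$\int_A\phi\,d\mu=\sqrt{a(1-a)},\qquad \int_B\phi\,d\mu\le\sqrt{\mu(B)(1-\mu(B))}\quad\text{for all }B\subset S.\tag{2.1}$$

Let $Z$ have density $\omega(s)=\frac12(1+s^2)^{-3/2}$. Then $EZ=0$, and direct calculation gives
$$P\{Z>s\}=\frac12\Big(1-\frac{s}{\sqrt{1+s^2}}\Big),$$
$$E(Z-s)_+=\frac{\sqrt{1+s^2}-s}{2}=\max_{0\le u\le1}\big\{\sqrt{u(1-u)}-su\big\}.\tag{2.2}$$
The maximum is attained at $u=P\{Z>s\}$. The function (2.2) is familiar from the mean-variance bound of Scarf (1958). Put $s_0=m/\sqrt{1-m^2}$, so that $P\{Z>s_0\}=a$.

The next lemma says that $Z$ dominates $\phi$ in the convex order separately on the two sides of $s_0$.

**LEMMA 2.2.** *The function $\phi$ does not take the value $s_0$, and $A=\{\phi>s_0\}$. Suppose that the restrictions of $\Psi$ to $(-\infty,s_0)$ and $(s_0,\infty)$ extend to convex $C^2$ functions on the closed half-lines. Then*
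$$\int\Psi(\phi)\,d\mu\le E\Psi(Z).$$
*No continuity at $s_0$ is required.*

PROOF. Apply (2.1) to $B=\{\phi>s\}$ and use (2.2). This gives
$$\int(\phi-s)_+\,d\mu\le E(Z-s)_+,\qquad s\in\mathbb R.\tag{2.3}$$
Equality holds at $s_0$, since
$$\int(\phi-s_0)_+\,d\mu\ge\int_A(\phi-s_0)\,d\mu=\sqrt{a(1-a)}-s_0a=E(Z-s_0)_+.$$
A convex function touched from above by a differentiable function is differentiable at the point of contact. Applied to the left side of (2.3), this shows that $\mu\{\phi=s_0\}=0$. Equality in the last display then forces $A=\{\phi>s_0\}$.

Both $\phi$ and $Z$ have mean zero, so (2.3) also gives $\int(s-\phi)_+d\mu\le E(s-Z)_+$. By Taylor's formula, for $s\ne s_0$,
$$\Psi(s)=\ell(s)+\int_{s_0}^\infty\Psi''(v)(s-v)_+\,dv+\int_{-\infty}^{s_0}\Psi''(v)(v-s)_+\,dv,$$
where $\ell$ is a linear combination of $1$, $s$, $1_{\{s>s_0\}}$ and $(s-s_0)_+$. These four functions have the same expectations under the laws of $\phi$ and $Z$. The two integrals are compared by Tonelli's theorem, since $\Psi''\ge0$. $\square$

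For $x>0$ and a set of probability $a$, let $V_x$ denote the function equal to $1-x^2$ on the set and $1-y^2$ off it. From (1.3),
$$y-m=\frac{1-m^2}{m+x},\qquad y^2-1=\frac{(1-m^2)(1-x^2)}{(m+x)^2}.\tag{2.4}$$
As $x$ increases from $0$ to $\infty$, $y$ decreases from $1/m$ to $m$, and $y=1$ exactly when $x=1$.

**LEMMA 2.3.** *For every $x>0$ there is $g\ne0$ with $\mathcal E(g)\le\beta\int V_xg^2d\mu$. Consequently,*
$$r_t(A)\ge\lambda+\beta y^2\qquad\text{when}\qquad e^t=\frac{\lambda+\beta y^2}{\lambda+\beta x^2}.\tag{2.5}$$

PROOF. For $x=1$ take $g=1$. Otherwise write $s=\sinh z$ and $s_0=\sinh z_0$, so that $\tanh z_0=m$. Let $k=x$ for $s>s_0$ and $k=-y$ for $s<s_0$, and define
$$G(s)=e^{-k(z-z_0)}\,\frac{k\cosh z+\sinh z}{1-k^2}.\tag{2.6}$$
By (2.4), $(m+x)/(1-x^2)=(m-y)/(1-y^2)$, so $G$ extends continuously to $s_0$. Differentiating in $s$,
$$G'=e^{-k(z-z_0)},\qquad G''=-\frac{kG'}{\sqrt{1+s^2}}.$$
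Thus $G$ is $C^1$ and strictly increasing, $G'\to0$ at $\pm\infty$, and
$$(1+s^2)G''-sG'+(1-k^2)G=0,\qquad s\ne s_0.\tag{2.7}$$

Let $g=G(\phi)$, which is not constant, and let $H(s)=\int_{s_0}^sG'(v)^2dv$. As in the Stroock–Varopoulos inequality, Cauchy–Schwarz gives
$$(G(s)-G(s'))^2\le(s-s')(H(s)-H(s')).$$
Therefore $\mathcal E(g)\le\mathcal E(\phi,H(\phi))=\beta\int\phi H(\phi)\,d\mu$. Since $A=\{\phi>s_0\}$, we obtain
$$\mathcal E(g)-\beta\int V_xg^2\,d\mu\le\beta\int\Psi(\phi)\,d\mu,\qquad \Psi=sH-(1-k^2)G^2.\tag{2.8}$$
On each side of $s_0$, (2.7) yields
$$\begin{aligned}\Psi''&=2k^2G'^2+2G''\big(sG'-(1-k^2)G\big)\\&=2k^2G'^2+2(1+s^2)G''^2\ \ge\ 0.\end{aligned}$$
By Lemma 2.2, the right side of the inequality in (2.8) is at most $\beta E\Psi(Z)$.

Put $\tau(s)=(1+s^2)\omega(s)$, so that $\tau'=-s\omega$. Another use of (2.7) gives
$$\big[\tau(GG'-H)\big]'=\Psi\omega,\qquad s\neq s_0.$$
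The function in brackets is continuous at $s_0$. It tends to zero at $\pm\infty$, because $\tau=O(1/|s|)$, $G'\to0$, and $G$ and $H$ are $o(|s|)$. The negative part of $\Psi$ grows at most linearly and is therefore integrable against $\omega$. It follows that $E\Psi(Z)=0$, which proves the first assertion.

For the $t$ in (2.5) and $\rho=\lambda+\beta y^2$, the function $W$ of Lemma 2.1 is $\beta V_x$. This proves (2.5). $\square$

The spectral radius of a nonnegative matrix is at most its largest row sum. So (2.5) also gives $\max_iE_i\exp(tnL_n(A))\ge(\lambda+\beta y^2)^n$ for every $n$.

## 3. Converse large deviation inequalities.

**THEOREM 3.1.** *For every finite irreducible reversible chain with gap $\beta<1$, the set $A$ of Section 2 satisfies*
$$I(A,q)\le J_\beta(a,q),\qquad 0\le q\le4\lambda a(1-a).\tag{3.1}$$
*If $a=1/2$, the inequality holds for all $q\in[0,1]$.*

PROOF. If $t$ and $x$ are related as in (2.5), then
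$$tq-\log r_t(A)\le-q\log(\lambda+\beta x^2)-(1-q)\log(\lambda+\beta y^2)\le J_\beta(a,q).$$
When $m=0$, every real $t$ arises in this way, and the proof is complete.

When $m>0$, the values that arise are those with $t<t^*$, where
$$\lambda e^{t^*}=\rho^*,\qquad \rho^*=\lambda+\beta/m^2.$$
By continuity, $r_{t^*}(A)\ge\rho^*$. Moreover,
$$\log\rho^*\ge1-\frac1{\rho^*}=\frac{\beta(1-m^2)}{\lambda m^2+\beta},\qquad t^*-\log\rho^*=\log\frac1\lambda\le\frac\beta\lambda.$$
Together these give $(\log\rho^*)/t^*\ge\lambda(1-m^2)=4\lambda a(1-a)\ge q$. By convexity, $t^{-1}\log r_t(A)$ is nondecreasing for $t>0$. Hence $tq-\log r_t(A)\le0$ for $t\ge t^*$. Finally, $J_\beta(a,q)\ge0$, as is seen by taking $x=1$. $\square$

**THEOREM 3.2.** *If $\beta\le1/4$, the same set satisfies*
$$\begin{aligned}I(A,q)&\le K_{2\beta}(a,q),&& a\le q\le1,\\ I(A,q)&\le K_{4(1-a)\beta}(a,q),&& 0\le q\le a.\end{aligned}$$

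PROOF. Take $\gamma=2\beta$ if $t>0$ and $\gamma=4(1-a)\beta$ if $t<0$. Let $\theta_t$ be the tilted spectral radius for a state of probability $a$ in the two-state chain with gap $\gamma$. In the supremum defining $I(A,q)$, we may restrict $t$ to have the sign of $q-a$. It is therefore enough to prove $r_t(A)\ge\theta_t$.

Put $w_1=1-\theta_te^{-t}$ and $w_0=1-\theta_t$, and let $W$ equal $w_1$ on $A$ and $w_0$ off $A$. By Lemma 2.1, we need $g\ne0$ with $\mathcal E(g)\le\int Wg^2d\mu$. The same lemma, applied to the two-state chain, shows that the form
$$\gamma a(1-a)(\alpha_1-\alpha_0)^2-aw_1\alpha_1^2-(1-a)w_0\alpha_0^2\tag{3.2}$$
in $(\alpha_1,\alpha_0)$ is nonnegative definite and singular. Hence
$$w_1<\gamma(1-a),\qquad w_0=-\frac{\gamma a\,w_1}{\gamma(1-a)-w_1}.\tag{3.3}$$
Since $w_1-w_0$ has the sign of $t$, so does $w_1$.

Suppose first that $w_1<\beta$, and define $x>0$ by $w_1=\beta(1-x^2)$. If $t>0$, then (3.3) with $\gamma=2\beta$ reads $w_0=-(1-m)w_1/(m+x^2)$. With (2.4) this gives
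$$w_0-\beta(1-y^2)=\frac{m(1-m)(1-x)^2\,w_1}{(m+x)^2(m+x^2)},\tag{3.4}$$
which is nonnegative. If $t<0$, then $x>1$ and $\gamma=2(1+m)\beta$, so
$$w_0=\frac{(1-m^2)|w_1|}{m^2+2m+x^2}\ge\frac{(1-m^2)|w_1|}{(m+x)^2}=\beta(1-y^2).$$
In both cases $W\ge\beta V_x$, and Lemma 2.3 supplies $g$.

Now suppose that $w_1\ge\beta$, so that $t>0$ and $\gamma=2\beta$. Put $d=(1-m^2)^{-1/2}$ and $\psi=(\phi-s_0)_+$. We have $s_0=md$, and by (2.1) the average of $\phi$ over $A$ is $(1+m)d$. Thus the average of $\psi$ over $A$ is $d$. Let $N=\int_A(\psi-d)^2d\mu$. Since $s\mapsto(s-s_0)_+$ is nondecreasing and 1-Lipschitz,
$$\mathcal E(\psi)\le\mathcal E(\phi,\psi)=\beta\int\phi\psi\,d\mu=\beta N+2\beta a(1-a)d^2.$$
A nonzero null vector of (3.2) has unequal coordinates, because $w_1\ne0$. Scale it so that $\alpha_1-\alpha_0=d$, and let $g=\alpha_0+\psi$. Then
$$\int Wg^2d\mu=w_1N+aw_1\alpha_1^2+(1-a)w_0\alpha_0^2=w_1N+2\beta a(1-a)d^2\ge\mathcal E(g).\qquad\square$$

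We will use three elementary facts about the two-state rate, which follow from the formulas in León and Perron [(2004), Section 1]:
$$\begin{gathered}K_\gamma(a,0)=-\log(1-\gamma a),\qquad K_\gamma(a,1-a)=2m\operatorname{artanh}\frac{m\gamma}{2-\gamma},\\ K_\gamma(a,q)\sim\frac{\gamma}{2-\gamma}\cdot\frac{(q-a)^2}{2a(1-a)}\quad\text{as }q\to a.\end{gathered}\tag{3.5}$$

For inequalities of Dinwoodie's form, let $c(\pi)$ be the supremum of the $c$ for which
$$P_i\{L_n(B)-\mu(B)\ge\varepsilon\}=O(e^{-nc\varepsilon^2})\qquad\text{as }n\to\infty$$
holds for all $i\in S$, $B\subset S$ and $\varepsilon>0$.

**COROLLARY 3.3.** *If $\beta\le1/4$, then $2\beta/(2-\beta)\le c(\pi)\le-\log(1-2\beta)$.*

PROOF. Theorem 1 of León and Perron (2004) bounds the stationary probability by $\exp(-2n\beta\varepsilon^2/(2-\beta))$. Dividing by $\mu_i$ gives the first inequality.

For the second, take $B=A$ and $\gamma=2\beta$. If $m>0$, let $\varepsilon=m$. Theorem 3.2, (3.5) and the convexity of $\operatorname{artanh}$ on $[0,1)$ give
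$$c(\pi)\le\frac2m\operatorname{artanh}\frac{m\gamma}{2-\gamma}\le2\operatorname{artanh}\frac\gamma{2-\gamma}=-\log(1-\gamma).$$
If $m=0$, let $\varepsilon\to0$ to get $c(\pi)\le2\gamma/(2-\gamma)\le-\log(1-\gamma)$. $\square$

## 4. Extremal chains.

**THEOREM 4.1.** *Let $0<\eta<1$. For every sufficiently large $p$ there is $\beta_0>0$ with the following property. For each $0<\beta\le\beta_0$ there is an irreducible symmetric birth and death chain on $\{1,\dots,p\}$ with gap $\beta$ such that*
$$I(A,q)\ge J_{(1-\eta)\beta}(\mu(A),q)$$
*for all $A$ with $0<\mu(A)\le1/2$ and all $q\in[0,1]$.*

We first treat the limiting diffusion, in the coordinate $u=(1-\tanh z)/2$ in which its stationary law is uniform on $[0,1]$. Put
$$\sigma(u)=2u(1-u)=-\frac{du}{dz},\qquad \mathcal D(g)=\int_0^1\sigma^2g'^2\,du.$$
The next proof uses Picone's identity and Pólya–Szegő rearrangement. The latter rests on the isoperimetric property of half-lines for the logistic law [see Bobkov (1996)], which we verify directly.

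**LEMMA 4.2.** *Let $V_x$ be associated with a measurable set $B\subset[0,1]$ of measure $a\in(0,1/2]$. Then $\int_0^1V_xg^2du\le\mathcal D(g)$ for all $x>0$ and all continuous piecewise linear $g$.*

PROOF. We may assume $x\ne1$. First let $B=[0,a]$, which corresponds to $z\ge z_0$. Regard the function $G$ of (2.6) as a function of $u$, with primes now denoting derivatives in $u$. It is $C^1$ on $(0,1)$. It has no zero, because $|k+\tanh z|\ge\min(m+x,y-m)>0$. Equation (2.7) becomes $(\sigma^2G')'=-V_xG$, and so
$$\sigma^2g'^2-V_xg^2=\sigma^2\Big(g'-\frac{gG'}G\Big)^2+\Big(\frac{\sigma^2g^2G'}G\Big)'$$
outside a finite set. The function $\sigma G'/G=-(1-k^2)/(k+\tanh z)$ is continuous and bounded, while $\sigma(0)=\sigma(1)=0$. The last term therefore integrates to zero, which proves this case.

For general $B$, replace $g$ by $|g|$. By approximation we may also assume that no piece of $g$ is flat. Let $g^*$ be the monotone rearrangement of $g$, decreasing if $x<1$ and increasing if $x>1$. Replacing $(B,g)$ by $([0,a],g^*)$ puts the largest values of $g^2$ where $V_x$ is largest, so it does not decrease $\int V_xg^2$. It remains to show that $\mathcal D(g^*)\le\mathcal D(g)$.

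Let $c$ be in the range of $g$ but not a value at a break point or an endpoint. Let $u_1,\dots,u_l$ be the solutions of $g=c$, and let $F=\{g>c\}$. Almost everywhere,
$$1_F-|F|=\sum_j\pm\big(1_{[0,u_j]}-u_j\big).$$
Taking $L^1$ norms gives $\sigma(|F|)\le\sum_j\sigma(u_j)$. By Cauchy–Schwarz,
$$\sum_j\sigma(u_j)^2|g'(u_j)|\ge\frac{\sigma(|F|)^2}{\sum_j|g'(u_j)|^{-1}}.$$
The integral of the left side over $c$ is $\mathcal D(g)$. Since $\sigma(u)=\sigma(1-u)$, the integral of the right side is $\mathcal D(g^*)$. $\square$

PROOF OF THEOREM 4.1. Fix $\delta>0$ and $p\ge1/\delta$, and let $\mu$ be uniform on $\{1,\dots,p\}$. For $g\in\mathbb R^p$, put
$$c_j=\big(\sigma(j/p)+\delta\big)^2,\qquad \mathcal D_p(g)=p\sum_{j=1}^{p-1}c_j(g_{j+1}-g_j)^2.$$
Let $\gamma_p>0$ be the minimum of $\mathcal D_p(g)/\operatorname{Var}_\mu g$ over nonconstant $g$.

*The gap.* For $T>1$, let $\psi(u)$ be $\sinh z$ truncated at $\pm\sinh T$. It is Lipschitz and piecewise $C^1$ on $[0,1]$, and
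$$\mathcal D(\psi)=T,\qquad \operatorname{Var}\psi\ge\frac12\int_{-T}^T\tanh^2z\,dz\ge T-1.$$
Testing with $g_j=\psi(j/p)$ gives $\limsup_p\gamma_p\le\int(\sigma+\delta)^2\psi'^2du/\operatorname{Var}\psi$. Since $T$ is arbitrary,
$$\limsup_{\delta\to0}\,\limsup_{p\to\infty}\gamma_p\le1.\tag{4.1}$$

*Interpolation.* Divide $[0,1]$ into $p$ equal cells. Let $\bar g$ equal $g_j$ on the $j$th cell. Let $\tilde g$ interpolate these values linearly between the midpoints of the cells, and be constant on the two outer half-cells. As $|\sigma'|\le2$ and $p\ge1/\delta$, we have $\mathcal D(\tilde g)\le\mathcal D_p(g)$. As $c_j\ge\delta^2$, we also have
$$\|\bar g-\tilde g\|_2^2=\frac1{12p}\sum_j(g_{j+1}-g_j)^2\le\frac{\mathcal D_p(g)}{p^2\delta^2},\qquad (\max g-\min g)^2\le\frac{\mathcal D_p(g)}{\delta^2}.\tag{4.2}$$

Given $A$ with $0<a\le1/2$, let $B$ be the union of the corresponding cells. Let $x\ne1$ and define $\kappa$ by
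$$\frac1\kappa=\frac{1-a}{1-x^2}+\frac a{1-y^2}=\frac12\Big(\frac1{1+x}+\frac1{1+y}\Big),$$
where the second equality follows from (2.4). Exactly one of $x,y$ is less than 1. Hence $0<\kappa<4$ and $\int V_x\,du=(1-x^2)(1-y^2)/\kappa<0$. If $h\in L^2[0,1]$ has averages $\alpha_1$ on $B$ and $\alpha_0$ on $B^c$, maximizing a quadratic in $c$ gives
$$\begin{aligned}Q(h):=\max_{c\in\mathbb R}\int V_x(h+c)^2du={}&(1-x^2)\int_B(h-\alpha_1)^2du+(1-y^2)\int_{B^c}(h-\alpha_0)^2du\\&+\kappa\,a(1-a)(\alpha_1-\alpha_0)^2.\end{aligned}$$
By Lemma 4.2, $Q(\tilde g)\le\mathcal D_p(g)$.

Fix $Y\ge3$, and suppose first that $\max(x,y)\le2Y$. The form $Q$ is a combination of the squared norms of three mutually orthogonal projections, with coefficients of modulus at most $4Y^2$. It is unchanged when a constant is added to its argument. Subtracting $\min g$ from $\bar g$ and $\tilde g$ and using (4.2), we get
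$$|Q(\bar g)-Q(\tilde g)|\le\frac{8Y^2}{p\delta^2}\,\mathcal D_p(g).$$
Therefore
$$\int V_xg^2\,d\mu\le Q(\bar g)\le\Big(1+\frac{8Y^2}{p\delta^2}\Big)\mathcal D_p(g).\tag{4.3}$$

*Large parameters.* Now suppose that $\xi=\max(x,y)>2Y$. By (2.4), the two values of $V_x$ are
$$1-\xi^2\qquad\text{and}\qquad(1-m^2)\frac{\xi^2-1}{(\xi\pm m)^2},$$
with the plus sign if $\xi=x$ and the minus sign if $\xi=y$. For all $\xi\ge Y$, the last fraction lies between $(Y-1)/(Y+1)$ and $(Y+1)/(Y-1)$.

Choose $x'$ between $x$ and $1$ for which the corresponding maximum equals $Y$, and put $\Gamma=((Y+1)/(Y-1))^2\le4$. The positive value of $V_x$ is at most $\Gamma$ times that of $V_{x'}$. For the negative values we have $1-\xi^2\le\Gamma(1-Y^2)$. Thus $V_x\le\Gamma V_{x'}$, and (4.3) applies to $x'$.

We conclude that, for all $A$ with $0<a\le1/2$, all $x>0$ and all $g$,
$$\int V_xg^2\,d\mu\le C\,\mathcal D_p(g),\qquad C=\Gamma\Big(1+\frac{8Y^2}{p\delta^2}\Big).\tag{4.4}$$

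*The chain.* By (4.1), we can choose $Y$ large and $\delta$ small so that $(1-\eta)C\gamma_p\le1$ for all large $p$. Set
$$\pi_{j,j+1}=\pi_{j+1,j}=\beta p^2c_j/\gamma_p,$$
and put the remaining mass of each row on the diagonal. For small $\beta$ this is a stochastic matrix. Its Dirichlet form is $\beta\mathcal D_p/\gamma_p$, so its gap is $\beta$.

With $\beta'=(1-\eta)\beta$, (4.4) gives $\beta'\int V_xg^2d\mu\le\mathcal E(g)$ for all $g$. By Lemma 2.1,
$$r_t(A)\le1-\beta'+\beta'y^2\qquad\text{when}\qquad e^t=\frac{1-\beta'+\beta'y^2}{1-\beta'+\beta'x^2}.$$
Substituting in the definition of $I(A,q)$ and taking the supremum over $x$ completes the proof. $\square$

**COROLLARY 4.3.** *Let $0<c<1$. For all sufficiently small $\beta$ there is a reversible chain with gap $\beta$ in which every set with $0<a\le1/2$ satisfies:*

(i) *$I(A,q)>J_{c\beta}(a,q)$ for every $q\ne a$ in $[0,1]$;*

(ii) *$I(A,q)>K_{2c\beta}(a,q)$ for all $q>a$ sufficiently close to $a$;*

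(iii) *$I(A,0)>K_{4c(1-a)\beta}(a,0)$.*

PROOF. Use Theorem 4.1 with $c\beta<\beta'=(1-\eta)\beta$.

The expression in braces in (1.4) is convex in $\beta$ and vanishes at $\beta=0$. Hence $J_{c\beta}\le(c\beta/\beta')J_{\beta'}$. As a function of $x$, that expression is bounded above and vanishes at $x=1$, where its derivative is $2\beta(a-q)/(1-a)$. So $0<J_{\beta'}(a,q)<\infty$ for $q\ne a$, which proves (i).

For (ii), let $t=O(q-a)$ attain the supremum defining $K_{2\beta'}(a,q)$. Use the notation of the proof of Theorem 3.2, with $\beta'$ in place of $\beta$. Then
$$K_{2\beta'}(a,q)=-q\log(1-w_1)-(1-q)\log(1-w_0),$$
and both $w_1$ and $1-x$ are $O(q-a)$. By (3.4), $J_{\beta'}(a,q)\ge K_{2\beta'}(a,q)-O((q-a)^3)$. The last formula in (3.5) now gives (ii).

Finally, $J_{\beta'}(a,0)=-\log(1-4a(1-a)\beta')$, and (iii) follows from (3.5). $\square$

Some restriction on $q$ in (3.1) is necessary, however the set is chosen. Consider the reversible chain on the path $1,2,3,4$ with
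$$\mu=(\epsilon,\tfrac12-\epsilon,\tfrac12-\epsilon,\epsilon),\qquad\pi_{12}=\pi_{43}=\tfrac14,\qquad\pi_{23}=\pi_{32}=\tfrac12,$$
where $\epsilon$ is small. The vector $(1,0,0,-1)$ has mean zero and Rayleigh quotient $3/4$, and it is not an eigenvector, so $\lambda>3/4$. The inequality $I(A,1)\le J_\beta(a,1)=-\log\lambda$ requires the restriction of $\pi$ to $A$ to have spectral radius at least $\lambda$. Among sets with $a\le1/2$, this leaves only $\{1,2\}$ and $\{3,4\}$.

For these two sets, as $\epsilon\to0$ and for $t$ near zero, the simple eigenvalue $r_t(A)$ converges with its derivatives to $(1+e^t)/2$. The coefficient of $(q-\frac12)^2$ in $I(A,q)$ therefore tends to 2. On the other hand, (3.3) with $m=0$ shows that $J_\beta(\frac12,\cdot)=K_{2\beta}(\frac12,\cdot)$, whose coefficient is $2\beta/(1-\beta)<2/3$. So no set with $0<a\le1/2$ satisfies the inequality in (3.1) on all of $[0,1]$.

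The set in Theorems 3.1 and 3.2 is computable: by Lemma 2.2, it can be found by scanning the level sets of one eigenvector. We have proved these theorems optimal only in the limit of small gaps. We have not determined the largest range of $q$ in (3.1), or the best upper bound in Corollary 3.3.
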